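# Gradient Descent Can Miss the Wasserstein Barycenter From Every Positive Initialization

Claude

*Autonomous unpublished manuscript*

*Abstract.* This work studies whether gradient descent minimizes the penalized multimarginal functional that Daaloul, Le Gouic, Liandrat and Tournus proposed for sampling from a Wasserstein barycenter. We prove that the exact proximal gradient scheme does so on the line. In every higher dimension, we construct six nearly Gaussian, strongly log-concave marginals for which it fails from every initial law with a positive density. Neither annealing nor a change of penalization repairs this. A second example gives an error bounded below by a constant under the Poincaré and variance inequalities.

## 1. Introduction

The barycenter of Agueh and Carlier (2011) averages probability measures while respecting the geometry of the underlying space. Its density is rarely accessible, so it is natural to ask for samples instead. Daaloul et al. (2021) proposed to obtain them by moving coupled particles, one for each marginal, and returning their average.

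More precisely, let $\mu_1,\dots,\mu_n$ be measures on $\mathbb R^d$, with positive weights $\lambda_i$ summing to one and barycenter $b$. Set $T(x)=\sum\lambda_ix_i$ and $c(x)=\sum\lambda_i|x_i-T(x)|^2$. The particles follow a gradient descent of

$$F^\alpha(\gamma)=\int c\,d\gamma+\alpha\sum\lambda_i\,\chi^2_{\mu_i}(\gamma_i),$$

where the $\gamma_i$ are the marginals of $\gamma$. Under Poincaré inequalities and a variance inequality, Daaloul et al. (2021, Proposition 2) prove that

$$F^\alpha(\gamma)\le\min F^\alpha+\epsilon\quad\Longrightarrow\quad W_2^2(T_\#\gamma,b)\lesssim\epsilon+\alpha^{-1/2}.\tag{1}$$

They leave open whether descent brings $\epsilon$ to zero. We examine how far (1) can be turned into a guarantee for descent.

Descent methods for such problems are known to have non-optimal stationary points. For the fixed-point iteration of Álvarez-Esteban et al. (2016) and Zemel and Panaretos (2019), examples appear in the former paper and in Backhoff-Veraguas et al. (2022). For noiseless flows of couplings, see Conforti et al. (2023) and Cancès et al. (2024). These examples concern particular initial conditions, and Chen et al. (2025) remark that starting exactly at such a point is unlikely in practice.

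There are also reasons for optimism. Descent converges for Gaussian marginals and Gaussian starts (Álvarez-Esteban et al., 2016; Chewi et al., 2020). Moreover, $F^\alpha$ is convex in $\gamma$. For convex functionals with a homogeneous structure, Chizat and Bach (2018) show that a sufficiently spread initial law rules out non-optimal limits. One might therefore expect a fully supported initialization to succeed.

In this paper, we show that full support can instead force failure. We study the forward–backward scheme (Salim et al., 2020) for $F^\alpha$. It takes an explicit step for $c$, as does the BARYGD algorithm of Daaloul et al. For the penalization, it takes an exact proximal step in place of their kernel approximation. Our obstructions are thus due neither to a kernel nor to a finite number of particles.

**Contributions.** Our main result, Proposition 1, gives in every dimension $d\ge2$ six nearly Gaussian marginals on which the scheme fails for every step size, every large $\alpha$ and every positive initial density. The obstruction applies to any rule that corrects the marginals by optimal transport onto positive densities. In the plane, it also defeats the fixed-point iteration. Proposition 2 shows that the restriction $d\ge2$ is sharp. Proposition 3 gives an error that is uniform in $\alpha$, in small step sizes and in the number of iterations, for two identical marginals that satisfy the assumptions of (1).

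**Organization.** Section 2 recalls duality for barycenters. Section 3 defines the schemes and states the results. Section 4 constructs the main example, and Section 5 discusses open questions. The remaining proofs are in Appendix A.

**Notation.** All measures have finite second moments. A measure is *positive* if it has a Lebesgue density that is positive almost everywhere. A measure $\mu$ is *regular* if it has a continuous, everywhere positive density and satisfies a Poincaré inequality $\operatorname{Var}_\mu f\le C_P\int|\nabla f|^2d\mu$. A regular measure has moments of all orders and satisfies $W_2^2(\cdot,\mu)\le4C_P\chi^2_\mu$ (Ding, 2015). We write $\|x\|^2=\sum\lambda_i|x_i|^2$ on $(\mathbb R^d)^n$, and $f^*$ for the convex conjugate of $f$.

## 2. Wasserstein barycenters

We call $\gamma$ *optimal* if it minimizes $\int c\,d\gamma$ among couplings of its own marginals. Since $c(x)=\|x\|^2-|T(x)|^2$, this amounts to maximizing $\int|T|^2d\gamma$. Absolutely continuous marginals have a unique optimal coupling $\gamma^\star$, and $b=T_\#\gamma^\star$ (Gangbo and Święch, 1998; Agueh and Carlier, 2011).

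Given functions $f_i:\mathbb R^d\to\mathbb R$, put $g_i=f_i^*$ and

$$\Phi(x)=\sum\lambda_if_i(x_i)-\tfrac12|T(x)|^2,\qquad\Theta(y)=\tfrac12|y|^2-\sum\lambda_ig_i(y).$$

If all the $g_i$ are finite at $y=T(x)$, then

$$\Phi(x)=\Theta(y)+\sum\lambda_i\big[f_i(x_i)+g_i(y)-x_i\cdot y\big]\ \ge\ \Theta(y).\tag{2}$$

We say that the $f_i$ are *potentials* for $\gamma$ if they are finite and convex and $\gamma$ is concentrated on the minimizers of $\Phi$. In that case $x_i\in\partial g_i(T(x))$ for $\gamma$-almost every $x$.

The duality theorem of Gangbo and Święch provides convex $f_i\in L^1(\mu_i)$ such that $\Phi\ge0$, with equality $\gamma^\star$-almost everywhere. For positive marginals, these functions are finite everywhere, so $\gamma^\star$ has potentials.

## 3. Descent on the penalized functional

### 3.1. Definition of the problem

For regular marginals and $\alpha>0$, the functional $F^\alpha$ has a minimizer by the direct method. Let $\gamma,\gamma'$ have finite energy and marginals $u_i\mu_i$ and $u_i'\mu_i$. Define $\Phi$ from $f_i=\frac12|\cdot|^2+\alpha u_i$. Expanding the squares gives

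$$F^\alpha(\gamma')-F^\alpha(\gamma)=2\int\Phi\,d(\gamma'-\gamma)+\alpha\sum\lambda_i\|u_i'-u_i\|^2_{L^2(\mu_i)}.\tag{3}$$

Hence $\gamma$ minimizes $F^\alpha$ as soon as it is concentrated on the minimizers of its own function $\Phi$. This function is also the landscape in which individual particles descend. The question is whether they reach its global minima.

### 3.2. Minimizing scheme

Fix a step size $h\in(0,1)$ and let $X^0$ have an absolutely continuous law $\gamma^0$ on $(\mathbb R^d)^n$. Define

$$Z_i^m=(1-h)X_i^m+h\,T(X^m),\qquad X_i^{m+1}=S_i^m(Z_i^m),\tag{4}$$

where $S_i^m$ is the optimal transport map from the law $\nu_i^m$ of $Z_i^m$ to a measure $\rho_i^m$. We write $\gamma^m$ for the law of $X^m$.

In the *proximal scheme*, $\rho_i^m$ is the unique minimizer of

$$\rho\longmapsto W_2^2(\rho,\nu_i^m)+\alpha h\,\chi^2_{\mu_i}(\rho).\tag{5}$$

This is the forward–backward discretization of the gradient flow of $F^\alpha$, with step $h/2$ for the norm $\|\cdot\|$. For equal weights, that flow is the one of Daaloul et al., up to a change of time.

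In a general *monotone scheme*, the $\rho_i^m$ are arbitrary positive measures, chosen by any rule. This class allows other penalizations and time-dependent ones. It also contains the exact projection $\rho_i^m=\mu_i$, a rearrangement scheme in the spirit of Brenier (2009).

### 3.3. Failure and convergence

**Proposition 1.** *Let $d\ge2$ and $\eta\in(0,1)$. There are $\alpha_0>0$, positive definite matrices $A_1,\dots,A_6$, and smooth probability densities $\mu_i=e^{-V_i}$ on $\mathbb R^d$ with*

$$(1-\eta)A_i\preceq\nabla^2V_i\preceq(1+\eta)A_i,$$

*such that the following holds for equal weights, every $h\in(0,1)$ and every positive $\gamma^0$.*

*(a) For every $\alpha\ge\alpha_0$, the proximal scheme satisfies $\lim_mF^\alpha(\gamma^m)>\min F^\alpha$.*

*(b) If a monotone scheme satisfies $\gamma_i^m\to\mu_i$ weakly for all $i$, then $T_\#\gamma^m$ does not converge weakly to $b$. This applies to the exact projection, and to the proximal scheme run with any schedule $\alpha_m\to\infty$.*

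*Both conclusions persist, with $\alpha_0$ depending on the marginals, for all regular marginals in a $W_2$-neighborhood of $(\mu_1,\dots,\mu_6)$.*

The initial law may be the independent coupling, a Gaussian, or an arbitrarily good positive approximation of the solution. The same example handles the limiting step $h=1$.

**Corollary.** *For $d=2$, the marginals in Proposition 1 can be chosen with the following additional property. Let $\nu^{m+1}=(\sum\lambda_iS_i^m)_\#\nu^m$, where $S_i^m$ is the optimal map from $\nu^m$ to $\mu_i$. If $\nu^0$ has a bounded density and full support, then $\nu^m$ does not converge weakly to $b$.*

No such example exists on the line.

**Proposition 2.** *Let $d=1$ and let $\mu_1,\dots,\mu_n$ be regular, with any weights. For all $\alpha>0$, all $h\in(0,1)$ and every absolutely continuous $\gamma^0$, the proximal scheme satisfies $F^\alpha(\gamma^m)\to\min F^\alpha$.*

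Some assumption on $\gamma^0$ is needed. For two equal symmetric marginals with equal weights, the coupling $X_2=-X_1$ is preserved and always returns $T(X)=0$.

The gap in Proposition 1 necessarily depends on $\gamma^0$, and we do not claim a variance inequality for that example. The next result addresses both points. When $\mu_1=\mu_2=\mu$, we have $b=\mu$, the variance inequality holds with constant one, and minimizers of $F^\alpha$ return $b$ exactly.

**Proposition 3.** *There are $h_0,c_0>0$ with the following property. Run the proximal scheme with $\mu_1=\mu_2=\mu$ on $\mathbb R^4$, equal weights, $\gamma^0=\mu\otimes\mu$, any $\alpha\ge1$ and any $h\le h_0$. Then*

$$W_2^2(T_\#\gamma^m,b)\ge\tfrac1{100}$$

*holds in each of the following cases, both of which have $C_P\le6$:*

*(a) for all $m$, when $\mu$ is a certain absolutely continuous measure with compact support;*

*(b) for all $m\le e^{c_0/\varsigma^2}$, when $\mu$ is the uniform measure on a certain closed curve convolved with $\mathcal N(0,\varsigma^2I)$, and $\varsigma$ is small enough.*

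## 4. Construction of the marginals

We prescribe a barycenter and its potentials, then read off the marginals, using the optimality condition of Agueh and Carlier (2011). The barycenter lies on two parallel hyperplanes, and $\Theta$ has a non-global local minimum between them. Santambrogio and Wang (2016) had already observed that marginals with convex supports can have a barycenter with non-convex support.

Write $y=(t,s,w)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, omitting $w$ when $d=2$. Let $\beta_1,\dots,\beta_6$ be the numbers $\pm\frac12,\pm1,\pm\frac{\sqrt7}2$, and set

$$L_iy=(t+\beta_is,\,w)\in\mathbb R^{d-1}.$$

Then $\frac16\sum|L_iy|^2=|y|^2$. Fix a smooth function $a(w)\ge0$ that equals $|w|^2$ for $|w|\le1$ and is constant for $|w|\ge2$. Put

$$\theta_0(y)=s^2(s-2)^2\big(1+3(s-1)^2+15t^2+a(w)\big).$$

**The landscape.** We first write $\theta_0$ as a sum of functions of the $L_iy$, by the classical ridge decomposition of polynomials (Logan and Shepp, 1975).

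For $k\le5$, the forms $(t+\beta_is)^k$ span all forms of degree $k$ in $(t,s)$. For $k=6$ they are linearly independent, so they span the kernel of

$$\prod_i(\partial_s-\beta_i\partial_t)=\partial_s^6-3\,\partial_s^4\partial_t^2+\cdots$$

on the seven-dimensional space of sextic forms. The leading form $3s^6+15t^2s^4$ of $\theta_0$ belongs to this kernel, because $3\cdot720=3\cdot15\cdot48$. Hence $\theta_0=\sum P_i\circ L_i$, where $P_i(r,w)=P_i^0(r)+a(w)P_i^1(r)$ with polynomials $P_i^0,P_i^1$.

Since $\theta_0=\partial_s\theta_0=0$ at $s=0$, we have $\sum P_i=0$, and $\sum\beta_iP_i$ does not depend on $r$. After adding opposite constants to two of the $P_i^0$, and likewise to two of the $P_i^1$, we may assume that $\sum\beta_iP_i=0$.

Next we remove the growth at infinity. Let $\zeta(r)$ be smooth, compactly supported and equal to one on $[-33,33]$. Put $\theta_1=\sum(\zeta P_i)\circ L_i$. Then $\theta_1=\theta_0$ where $|t|+|s|/2\le11$. The two identities above give $\theta_1=\partial_s\theta_1=0$ at $s=0$. As $\partial_s^2\theta_1$ is bounded, we have $|\theta_1|\le C_1s^2$ for some $C_1$.

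Let $Q$ be smooth and convex, with $Q=0$ on $[-10,10]$ and $Q''(r)=1$ for $|r|\ge11$. Put

$$\begin{aligned}\theta_2&=Q(t+s)+Q(t-s)-Q(t+\tfrac s2)-Q(t-\tfrac s2)\\&=s^2\int_{-1}^1Q''(t+vs)\min(\tfrac12,1-|v|)\,dv.\end{aligned}$$

This function is nonnegative and vanishes where $|t|+|s|\le10$. Where $|t|+|s|/2\ge11$, it is at least $s^2/8$, as one sees by integrating over $[\frac12,1]$ or over $[-1,-\frac12]$.

Consequently $\theta=\theta_1+8(C_1+1)\theta_2$ has the following properties.

- It is nonnegative, vanishes on $\{s=0\}$, and is positive outside $\{s=0\}\cup\{s=2\}$.
- It equals $\theta_0$ where $|t|+|s|\le10$.
- It has the form $\frac16\sum q_i\circ L_i$. Each $q_i(r,w)$ is a smooth compactly supported function plus a smooth function of $r$ whose third derivative has compact support.

Let $o=(0,1,0)$, $o'=(0,\frac12,0)$ and $K=\{|t|\le1,\ |s-1|\le\frac12,\ |w|\le1\}$. Then

$$\theta(y)=1+15t^2+(s-1)^2+|w|^2+O(|y-o|^4),\qquad\theta(o')=\tfrac{63}{64}<\theta(o).\tag{6}$$

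We fix a closed ball $D\subset\operatorname{int}K$, centered at $o$, on which $\nabla^2\theta$ is positive definite.

**A singular instance.** Let $\pi$ be a smooth probability density on $\mathbb R^{d-1}$ whose support is the closed ball of radius $5$ about the origin. For small $p>0$, define $\bar b$ as follows. With probability $1-p$, take $s=0$ and $(t,w)$ standard Gaussian. With probability $p$, take $s=2$ and $(t,w)\sim\pi$. Both $\theta$ and $\nabla\theta$ vanish on the support of $\bar b$.

For small $\varepsilon>0$, the functions $\psi_i=\frac12|\cdot|^2-\varepsilon q_i$ have Hessians between $\frac12I$ and $2I$. Set

$$\bar g_i=\psi_i\circ L_i,\qquad\bar\mu_i=(\nabla\bar g_i)_\#\bar b,\qquad\bar\gamma=(\nabla\bar g_1,\dots,\nabla\bar g_6)_\#\bar b.$$

By construction,

$$\tfrac12|y|^2-\tfrac16\sum\bar g_i(y)=\varepsilon\theta(y),\tag{7}$$

and therefore $T_\#\bar\gamma=\bar b$. We also take $\varepsilon$ so small that $y\mapsto y-\varepsilon\nabla\theta(y)$ maps $D$ into its interior.

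**Nearly Gaussian marginals.** The density of $(L_i)_\#\bar b$ is proportional to $e^{-|v|^2/2}\big(1+\frac p{1-p}\pi_i(v)\big)$, for a fixed smooth, compactly supported $\pi_i$. Write this density as $e^{-H_i}$. Its image under $\nabla\psi_i$ has negative log-density

$$\xi\longmapsto\big(H_i+\log\det\nabla^2\psi_i\big)\big(\nabla\psi_i^*(\xi)\big).$$

The Hessian of this function is $I+O(p+\varepsilon)$, uniformly on $\mathbb R^{d-1}$. Indeed, the derivatives of $q_i$ of order at least two are bounded. The only other term to control is $\varepsilon\,\nabla^3q_i[(\nabla^2\psi_i)^{-1}\nabla H_i]$, and it is $O(\varepsilon)$ by the form of $q_i$. Fix $p$ and $\varepsilon$ so that these Hessians lie between $(1-\eta)I$ and $(1+\eta)I$.

The measure $\bar\mu_i$ is the image of this last law under $L_i^\top$. Finally, let $\mu_i$ be obtained from $\bar\mu_i$ by adding an independent Gaussian of variance $\delta^2$ along the line $\ker L_i$. Then $\mu_i$ satisfies the Hessian bounds of Proposition 1 for some $A_i$. It is strongly log-concave, hence regular, and $W_2(\mu_i,\bar\mu_i)\le\delta$. We prove in Appendix A.2 that every sufficiently small $\delta$ works.

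## 5. Conclusion

For the exact proximal scheme, the conditional estimate (1) becomes a convergence guarantee on the line. In higher dimension, no such guarantee follows from strong log-concavity, nor from a well-spread initialization. Proposition 3 shows that it does not follow from the assumptions of (1) either.

Several questions remain. We do not know whether six is the smallest possible number of marginals in Proposition 1. The matrices $A_i$ in our example are ill-conditioned, so well-conditioned marginals are not covered. Proposition 2 gives no rate. Finally, we have not analyzed the kernelized iteration, or schemes that keep injecting noise.

## References

Agueh, M. and G. Carlier (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.

Alexandrov, A. D. (1942). Smoothness of the convex surface of bounded Gaussian curvature. *Dokl. Akad. Nauk SSSR* 36.

Álvarez-Esteban, P. C., E. del Barrio, J. A. Cuesta-Albertos and C. Matrán (2016). A fixed-point approach to barycenters in Wasserstein space. arXiv:1511.05355.

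Backhoff-Veraguas, J., J. Fontbona, G. Rios and F. Tobar (2022). Stochastic gradient descent for barycenters in Wasserstein space. arXiv:2201.04232.

Brenier, Y. (2009). Optimal transport, convection, magnetic relaxation and generalized Boussinesq equations. *J. Nonlinear Sci.* 19.

Cancès, C., D. Matthes, I. Medina and B. Schmitzer (2024). Continuum of coupled Wasserstein gradient flows. arXiv:2411.13969.

Chen, Z., A. Neufeld and Q. Xiang (2025). Provably convergent stochastic fixed-point algorithm for free-support Wasserstein barycenter of continuous non-parametric measures. arXiv:2505.24384.

Chewi, S., T. Maunu, P. Rigollet and A. J. Stromme (2020). Gradient descent algorithms for Bures–Wasserstein barycenters. arXiv:2001.01700.

Chizat, L. and F. Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.

Conforti, G., D. Lacker and S. Pal (2023). Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv:2309.08598.

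Daaloul, C., T. Le Gouic, J. Liandrat and M. Tournus (2021). Sampling from the Wasserstein barycenter. arXiv:2105.01706.

Ding, Y. (2015). A note on quadratic transportation and divergence inequality. *Statist. Probab. Lett.* 100.

Figalli, A. (2017). *The Monge–Ampère Equation and Its Applications*. EMS.

Gangbo, W. and A. Święch (1998). Optimal maps for the multidimensional Monge–Kantorovich problem. *Comm. Pure Appl. Math.* 51.

Hirsch, M. W. (1988). Stability and convergence in strongly monotone dynamical systems. *J. Reine Angew. Math.* 383.

Logan, B. F. and L. A. Shepp (1975). Optimal reconstruction of a function from its projections. *Duke Math. J.* 42.

Salim, A., A. Korba and G. Luise (2020). The Wasserstein proximal gradient algorithm. *NeurIPS*.

Santambrogio, F. and X.-J. Wang (2016). Convexity of the support of the displacement interpolation: counterexamples. *Appl. Math. Lett.* 58.

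Zemel, Y. and V. M. Panaretos (2019). Fréchet means and Procrustes analysis in Wasserstein space. *Bernoulli* 25.

## A. Proofs

### A.1. First-order conditions and descent

**Lemma 1.** *Let $\mu$ and the $\mu_i$ be regular.*

*(a) Let $\tau>0$. Suppose $(Z,X)$ minimizes $\mathbb E|X-Z|^2+\tau\chi^2_\mu(\operatorname{law}X)$ subject to $Z\sim\nu$, and write $\operatorname{law}X=u\mu$. Then $\varphi=\frac12|\cdot|^2+\tau u$ has a finite convex version, and $Z\in\partial\varphi(X)$ almost surely. If $\nu$ is positive, so is $u\mu$.*

*(b) If $\gamma$ minimizes $F^\alpha$ and $\gamma_i=u_i\mu_i$, then suitable versions of $f_i=\frac12|\cdot|^2+\alpha u_i$ are potentials for $\gamma$.*

**Lemma 2.** *Under the proximal scheme, every $\gamma^m$ is absolutely continuous, $F^\alpha(\gamma^1)<\infty$, and*

$$F^\alpha(\gamma^{m+1})+\frac{1-h}h\,\mathbb E\|X^{m+1}-X^m\|^2\le F^\alpha(\gamma^m).\tag{8}$$

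*If $\gamma^0$ is positive, then every $\gamma^m$ is positive, both under any monotone scheme and under the proximal scheme with regular marginals.*

**Proof of Lemma 1.** (a) Fix an event and a ball. On that event, replace $X$ with small probability by an independent uniform point of the ball. The first variation of the objective is nonnegative.

The event is arbitrary. Hence, almost surely, $\varphi(X)-Z\cdot X$ is at most the average of $x\mapsto\varphi(x)-Z\cdot x$ over every rational ball. Shrinking the balls gives, almost surely,

$$\varphi(x)\ge\varphi(X)+Z\cdot(x-X)\quad\text{at every Lebesgue point }x\text{ of }\varphi.\tag{9}$$

Let $\hat\varphi$ be the supremum of these affine functions of $x$. It is convex, lies below $\varphi$ almost everywhere, and equals $\varphi$ almost everywhere on $\{u>0\}$. Thus $\varphi=\max(\hat\varphi,\frac12|\cdot|^2)$ almost everywhere.

This version is convex and finite, so (9) extends to all $x$. Taking $x=Z$ gives $u(Z)\ge u(X)>0$ almost surely, which proves the last claim.

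(b) Mix $\gamma$ with a product of uniform laws on balls and use (3). This gives $\Phi(x)\ge\ell:=\int\Phi\,d\gamma$ whenever each $x_i$ is a Lebesgue point of $u_i$. These tuples have full $\gamma$-measure, so $\Phi=\ell$ holds $\gamma$-almost everywhere. Define

$$\hat f_i(x_i)=\lambda_i^{-1}\sup\Big\{\ell+\tfrac12|T(x)|^2-\sum_{j\ne i}\lambda_jf_j(x_j)\Big\},$$

where the supremum runs over Lebesgue points $x_j$, $j\ne i$. This function is convex, lies below $f_i$ almost everywhere, and equals $f_i$ at $\gamma_i$-almost every point. As before, $f_i=\max(\hat f_i,\frac12|\cdot|^2)$ almost everywhere. For these versions, $\Phi\ge\ell$ everywhere by continuity. ∎

**Proof of Lemma 2.** The linear map $X^m\mapsto Z^m$ is invertible. If $\gamma^m$ is absolutely continuous, the law of $Z^m$ is therefore absolutely continuous with respect to $\bigotimes\nu_i^m$. If $\gamma^m$ is positive, these two measures are equivalent.

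Pushing both forward by $(S_1^m,\dots,S_n^m)$ gives the same relation between $\gamma^{m+1}$ and $\bigotimes\rho_i^m$. Together with Lemma 1(a), this proves the claims on densities. The minimum in (5) is finite, so $F^\alpha(\gamma^1)<\infty$.

For (8), let $y=T(x)$ and $z_i=(1-h)x_i+hy$. Then

$$\begin{aligned}\|x'-z\|^2-\|x-z\|^2&=(1-h)\|x'-x\|^2+h\sum\lambda_i|x_i'-y|^2-h\,c(x)\\&\ge(1-h)\|x'-x\|^2+h\,c(x')-h\,c(x).\end{aligned}$$

It remains to compare $\rho_i^m$ with $\gamma_i^m$ in (5) and to sum with weights $\lambda_i$. ∎

### A.2. Proof of Proposition 1

#### A.2.1. Main result

We argue by contradiction. If the scheme converged, its maps would converge to a limit map $M$. We show that $M$ has an absorbing open set to which the solution gives no mass. By positivity, this set already holds some mass when it becomes absorbing, and that mass never leaves.

The first two lemmas show that the landscape (7) survives perturbations of the marginals, even though $\bar b$ has no mass near $K$.

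**Lemma 3.** *The measure $\bar\gamma$ is the unique optimal coupling of $\bar\mu_1,\dots,\bar\mu_6$.*

**Lemma 4.** *Fix $i$. Let $g^k$ be convex functions whose subdifferentials carry probability measures converging weakly to $(\mathrm{id},\nabla\bar g_i)_\#\bar b$. Then $g^k$ is finite near $K$ for large $k$, and*

$$\sup\{|x-\nabla\bar g_i(y)|:\ y\in K,\ x\in\partial g^k(y)\}\to0.$$

Given potentials $f_i$ and $h\in(0,1)$, define

$$\varphi_i=\tfrac{1-h}2|\cdot|^2+hf_i,\qquad M(x)_i=\nabla\varphi_i^*\big((1-h)x_i+hT(x)\big).\tag{10}$$

The map $M$ is continuous because each $\varphi_i$ is strongly convex.

**Lemma 5.** *There is $\delta_0>0$ with the following property. Let $\gamma$ be optimal, with potentials $f_i$, and suppose $W_2(\gamma_i,\bar\mu_i)<\delta_0$ for all $i$. Then $\min_D\Theta>\min\Phi$. Moreover, there is a bounded, nonempty open set $U$ such that*

$$\min_{\bar U}\Phi>\min\Phi\qquad\text{and}\qquad M(\bar U)\subset U\ \text{ for every }h\in(0,1).$$

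The last lemma will give locally uniform convergence of the maps of the scheme.

**Lemma 6.** *Let $\varphi$ be finite and strongly convex. Let $\mathcal G^m\subset\mathbb R^d\times\mathbb R^d$ be monotone sets such that, for almost every $x$, the point $(\nabla\varphi(x),x)$ is a limit of points of $\mathcal G^m$. Then, for every $R$,*

$$\sup\{|x-\nabla\varphi^*(z)|:\ (z,x)\in\mathcal G^m,\ |z|\le R\}\to0,$$

*with the convention $\sup\emptyset=0$.*

#### A.2.2. Proofs

**Proof of Lemma 3.** Let $X$ be any coupling of the $\bar\mu_i$. Write $X_i=L_i^\top\xi_i$ and $Y=T(X)$. Young's inequality and (7) give

$$|Y|^2=\tfrac16\sum\xi_i\cdot L_iY\le\tfrac16\sum\psi_i^*(\xi_i)+\tfrac12|Y|^2-\varepsilon\theta(Y).$$

Thus $\frac12\mathbb E|Y|^2\le\frac16\sum\mathbb E\psi_i^*(\xi_i)$. The right-hand side depends only on the marginals, and $\bar\gamma$ attains it.

For any optimal coupling, we therefore have $\theta(Y)=0$ and $\xi_i=\nabla\psi_i(L_iY)$ almost surely. The first identity shows that the law of $Y$ consists of measures $b_0,b_2$ on the hyperplanes $s=0$ and $s=2$. The second determines the law of $L_iY$, whose Fourier transform is

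$$\hat b_0(k)+e^{2\mathrm i\beta_ik_1}\,\hat b_2(k).$$

The two values $\beta_i=\pm1$ determine $\hat b_0$ and $\hat b_2$ almost everywhere. Hence $Y\sim\bar b$ and $X_i=\nabla\bar g_i(Y)$. ∎

**Proof of Lemma 4.** Every point $(y',\nabla\bar g_i(y'))$ with $y'\in\operatorname{supp}\bar b$ is a limit of points in the graphs of $\partial g^k$. The set $K$ lies in the interior of the convex hull of finitely many such $y'$. Hence $g^k$ is finite near $K$ for large $k$. Monotonicity against the approximating points bounds $\partial g^k(K)$ uniformly.

Let $(y,x)$ be a limit of points $(y^k,x^k)$ along a subsequence, with $y^k\in K$ and $x^k\in\partial g^k(y^k)$. Monotonicity gives

$$(x-\nabla\bar g_i(y'))\cdot(y-y')\ge0\tag{11}$$

for all $y'\in\operatorname{supp}\bar b$.

Now let $y'$ be close to $K$. The line $y'+\ker L_i$ meets $\{s=2\}$ at a point with $|t|<3$ and $|w|<2$, and it also meets $\{s=0\}$. Both intersection points belong to $\operatorname{supp}\bar b$, and $y'$ lies between them. Since $\nabla\bar g_i$ is constant on this line, (11) holds at $y'$ as well.

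Take $y'=y-\tau e$ for an arbitrary vector $e$, and let $\tau\downarrow0$. This gives $x=\nabla\bar g_i(y)$. ∎

**Proof of Lemma 5.**

*(Step 1. The landscape is stable.)* Consider optimal couplings $\gamma^k$, with potentials $f_i^k$, whose marginals converge in $W_2$ to the $\bar\mu_i$. The optimal cost is continuous in the marginals, so Lemma 3 gives $\gamma^k\to\bar\gamma$.

Apply Lemma 4 to $g_i^k=(f_i^k)^*$ and the laws of $(T(x),x_i)$ under $\gamma^k$. By (7), uniformly on $K$,

$$y-\sum\lambda_i\partial g_i^k(y)\to\varepsilon\nabla\theta(y),\qquad\Theta^k(y)-\Theta^k(o)\to\varepsilon(\theta(y)-1).$$

Write $\min_{\partial D}\theta=1+2a_0$, where $a_0>0$, and put $\ell=\Theta(o)+\varepsilon a_0$. The only critical point of $\theta$ in $D$ is $o$. In view of (6), the following statements therefore hold when $\delta_0$ is small enough.

1. The $g_i$ are finite near $K$, and $\Theta>\ell$ on $\partial D$.
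2. If $y\in D$ and $y\in\sum\lambda_i\partial g_i(y)$, then $\Theta(y)<\ell$.
3. We have $\min_D\Theta>\Theta(o')$.

*(Step 2. The set $U$.)* Define

$$U=\{x:\ T(x)\in\operatorname{int}D,\ \Phi(x)<\ell\}.$$

Let $y$ minimize $\Theta$ on $D$. By statement 1, it is an interior point. Choose any $x_i\in\partial g_i(y)$. The function

$$y'\longmapsto\tfrac12|y'|^2-\sum\lambda_i\big[g_i(y)+x_i\cdot(y'-y)\big]$$

lies above $\Theta$ and touches it at $y$. It thus has a local minimum at $y$, which means that $T(x)=y$. By (2), $\Phi(x)=\Theta(y)<\ell$, so $U$ is nonempty.

On $U$, the brackets in (2) are bounded. Also $f_i(x_i)\ge x_i\cdot y'-g_i(y')$ for all $y'\in K$. As $D\subset\operatorname{int}K$, these two facts bound $|x_i|$, so $U$ is bounded.

If $x_i\in\partial g_i(o')$ for all $i$, then $\Phi(x)=\Theta(o')-\frac12|T(x)-o'|^2$. With (2) and statement 3, this gives

$$\min\Phi\le\Theta(o')<\min_D\Theta\le\min_{\bar U}\Phi.$$

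*(Step 3. The set $U$ is absorbing.)* Let $x\in\bar U$ and $y=T(x)$. The function

$$\Psi(x')=\Phi(x')+\tfrac12|T(x')-y|^2$$

is convex, and $M(x)$ minimizes $\Psi(x')+\frac{1-h}{2h}\|x'-x\|^2$. Hence $\Phi\le\Psi\le\Phi(x)\le\ell$ on the segment from $x$ to $M(x)$. By (2) and statement 1, the image of this segment under $T$ avoids $\partial D$. Thus $T(M(x))\in\operatorname{int}D$.

If $M(x)\ne x$, then $\Phi(M(x))<\Phi(x)\le\ell$. If $M(x)=x$, then $x_i\in\partial g_i(y)$ for all $i$, and statement 2 gives $\Phi(x)=\Theta(y)<\ell$. In both cases $M(x)\in U$. ∎

**Proof of Lemma 6.** Along a subsequence, let $(z^m,x^m)\in\mathcal G^m$ with $z^m\to z$.

Suppose $|x^m|\to\infty$ and $x^m/|x^m|\to e$. Monotonicity then gives $e\cdot\nabla\varphi(x')\le e\cdot z$ for almost every $x'$, which contradicts strong convexity. We may therefore assume that $x^m\to x$.

Then $(x'-x)\cdot(\nabla\varphi(x')-z)\ge0$ for almost every $x'$. Integrating along almost every ray from $x$ gives $\varphi(x')\ge\varphi(x)+z\cdot(x'-x)$, and this extends to all $x'$ by continuity. Hence $x=\nabla\varphi^*(z)$. ∎

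**Proof of Proposition 1.** Take any regular marginals with $W_2(\mu_i,\bar\mu_i)<\delta_0$. These include the marginals of Section 4 with $\delta<\delta_0$.

*(Step 1. The limit map in case (a).)* Let $\hat\gamma$ minimize $F^\alpha$. Comparison with $\gamma^\star$ gives $\chi^2_{\mu_i}(\hat\gamma_i)=O(1/\alpha)$. Hence $W_2(\hat\gamma_i,\bar\mu_i)<\delta_0$ once $\alpha\ge\alpha_0$. By Lemma 1(b), Lemma 5 applies to $\hat\gamma$ with $f_i=\frac12|\cdot|^2+\alpha u_i$.

The sequence $F^\alpha(\gamma^m)$ is nonincreasing by (8). Suppose it tends to $\min F^\alpha$, and write $\gamma_i^m=u_i^m\mu_i$. By (3), $u_i^m\to u_i$ in $L^2(\mu_i)$.

The functions $\varphi_i^m=\frac12|\cdot|^2+\alpha hu_i^{m+1}$ are convex by Lemma 1(a). They therefore converge locally uniformly to the function $\varphi_i$ of (10), and their gradients converge almost everywhere. So Lemma 6 applies to the sets $\{(z,x):z\in\partial\varphi_i^m(x)\}$. These sets contain $(Z_i^m,X_i^{m+1})$ almost surely.

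*(Step 2. The limit map in case (b).)* Now apply Lemma 5 to $\gamma^\star$ and its potentials. Suppose that $\gamma_i^m\to\mu_i$ and $T_\#\gamma^m\to b$. Every limit point of $(\gamma^m)$ has the same marginals and the same value of $\int|T|^2$ as $\gamma^\star$. By uniqueness, $\gamma^m\to\gamma^\star$.

Under $\gamma^\star$ we have $(1-h)x_i+hT(x)=\nabla\varphi_i(x_i)$, so $\nu_i^m\to(\nabla\varphi_i)_\#\mu_i$. The laws of $(Z_i^m,X_i^{m+1})$ have cyclically monotone supports, and this property passes to weak limits. By uniqueness in Brenier's theorem, these laws converge to $(\nabla\varphi_i,\mathrm{id})_\#\mu_i$. Since $\mu_i$ is positive, Lemma 6 applies to their supports.

*(Step 3. Conclusion.)* In both cases, there are numbers $e_m\to0$ such that, almost surely on $\{X^m\in\bar U\}$,

$$\|X^{m+1}-M(X^m)\|\le e_m.$$

The set $M(\bar U)$ is a compact subset of $U$. From some index $m_0$ on, $X^m\in U$ therefore implies $X^{m+1}\in U$. Lemma 2 gives

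$$\gamma^m(U)\ge\gamma^{m_0}(U)>0\qquad\text{for all }m\ge m_0.$$

In case (a), identity (3) yields

$$F^\alpha(\gamma^m)-\min F^\alpha\ge2\gamma^{m_0}(U)\Big(\min_{\bar U}\Phi-\min\Phi\Big)>0,$$

a contradiction. In case (b), weak convergence requires $\limsup\gamma^m(\bar U)\le\gamma^\star(\bar U)=0$, again a contradiction.

It remains to check that a schedule $\alpha_m\to\infty$ falls under (b). The scheme is monotone by Lemmas 1 and 2. Put $\Delta_m=\max_iW_2(\gamma_i^m,\mu_i)$, so that $W_2(\nu_i^m,\mu_i)\le\Delta_m+C$ for a constant $C$. Testing (5) with $\rho=\mu_i$ gives

$$\Delta_{m+1}\le\sqrt{4C_P/(\alpha_mh)}\,(\Delta_m+C).$$

Hence $\Delta_m\to0$. ∎

**Proof of the Corollary.** The densities of the $\nu^m$ remain bounded (Álvarez-Esteban et al., 2016, Remark 3.2). We first show that full support is preserved.

Suppose $\nu^m$ has full support, and write $S_i^m=\nabla g$ with $g$ convex. Both $g$ and $g^*$ are finite everywhere. For every Borel set $E$,

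$$\mu_i(E)\le\|\nu^m\|_\infty\,|\partial g^*(E)|.$$

A convex function on the plane is strictly convex if its Monge–Ampère measure locally dominates a positive multiple of Lebesgue measure (Alexandrov, 1942; see also Figalli, 2017). So $g^*$ is strictly convex and $g$ is $C^1$. Moreover, $g$ is superlinear because $g^*$ is finite. It follows that $\sum\lambda_iS_i^m$ is continuous and onto, and $\nu^{m+1}$ has full support.

Since $\bar g_i$ is convex and differentiable, $(\mathrm{id},\nabla\bar g_i)_\#\bar b$ is the unique optimal plan between $\bar b$ and $\bar\mu_i$. Also, $\sum\lambda_i\nabla\bar g_i=\mathrm{id}-\varepsilon\nabla\theta$ maps $D$ into its interior. By stability of optimal plans and Lemma 4, there is $\delta_1>0$ such that $\sum\lambda_iS_i^m$ maps $D$ into $D$ whenever $W_2(\nu^m,\bar b)<\delta_1$ and $\delta<\delta_1$.

By Lemma 3, we can choose $\delta<\min(\delta_0,\delta_1)$ so that $W_2(b,\bar b)<\delta_1$. Suppose $\nu^m\to b$ weakly. Each $\nu^m$ with $m\ge1$ is the law of an average of variables with laws $\mu_i$, so the convergence also holds in $W_2$. Then $\nu^m(D)$ is positive and eventually nondecreasing. But $b(D)=0$ by (2) and Lemma 5, a contradiction. ∎

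### A.3. Proof of Proposition 2

On the line, the scheme preserves the coordinatewise order. As in the theory of monotone dynamical systems (Hirsch, 1988), this excludes unstable limits.

*(Step 1. A limit point.)* We work on the probability space $(\mathbb R^n,\gamma^0)$. By Lemma 1(a), each $S_i^m$ can be taken finite and nondecreasing on $\mathbb R$. By (4), each $X_i^m$ is then a coordinatewise nondecreasing function of the initial point.

The functions $\arctan X_i^m$ are therefore bounded in $BV_{\rm loc}$, and they converge almost everywhere along a subsequence. By (8) and the Cauchy–Schwarz inequality, $\sup_{m\ge1}\mathbb E|X_i^m|^4<\infty$. Along the subsequence, $X^m$ thus converges almost surely and in $L^2$ to some $X$, which is nondecreasing on a set of full measure. By (8), $X^{m+1}\to X$ in $L^2$ as well.

Let $\gamma$ be the law of $X$, and put $Y=T(X)$ and $Z_i=(1-h)X_i+hY$. Passing to the limit in (5) gives, for every $\rho$,

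$$\mathbb E|X_i-Z_i|^2+\alpha h\limsup\chi^2_{\mu_i}(\gamma_i^{m+1})\le W_2^2(\rho,\operatorname{law}Z_i)+\alpha h\,\chi^2_{\mu_i}(\rho).$$

By lower semicontinuity, $(Z_i,X_i)$ satisfies the hypothesis of Lemma 1(a). Taking $\rho=\gamma_i$ shows that the divergences converge, so $\lim F^\alpha(\gamma^m)=F^\alpha(\gamma)$.

Write $\gamma_i=u_i\mu_i$ and $f_i(x)=\frac12x^2+\alpha u_i(x)$. Lemma 1(a) shows that $\frac{1-h}2x^2+hf_i$ is convex and that

$$Y=f_i'(X_i)\quad\text{almost surely}.\tag{12}$$

*(Step 2. The $f_i$ are convex.)* We use the following observation.

> No event $E$ of positive probability has the property that $X_i(x)=X_i(x')$ whenever $x\le x'$ both lie in $E$.

To see this, let $x'\in E$ be a Lebesgue density point of the part of $E$ where the density of $\gamma^0$ is positive. Then $E\cap\{x\le x'\}$ has positive probability and $X_i$ is constant on it. This is impossible, because $\gamma_i$ has no atoms.

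The singular part of $f_i''$ is nonnegative, so it suffices to show that $N=\{f_i''<0\}$ is Lebesgue-null. A zero of $u_i$ is a minimum of $u_i$, so $u_i>0$ on $N$. If $N$ were not null, we would thus have $\gamma_i(N)>0$.

The set $N$ is a countable union of measurable sets on which $f_i'$ is strictly decreasing. Choose one of them, $A$, with $\gamma_i(A)>0$. Discarding a null set, if $x\le x'$ both lie in $\{X_i\in A\}$, then $X_i(x)\le X_i(x')$ and $Y(x)\le Y(x')$. By (12), this forces $X_i(x)=X_i(x')$, contrary to the observation. Hence $f_i$ is convex.

Applied to $E=\{Y=y\}$, the observation also shows that $Y$ has no atoms.

*(Step 3. Conclusion.)* The conjugates $g_i$ are finite because $f_i\ge\frac12x^2$. Let $G=\sum\lambda_ig_i$. By (12), $y\in\partial G(y)$ on the support $\Sigma$ of the law of $Y$.

Let $I$ be the closure of a component of $\mathbb R\setminus\Sigma$, and consider the interval $J_i=\partial g_i(I)$. As $\mathbb P(Y\in I)=0$, (12) gives $\gamma_i(J_i)=0$. Thus $u_i=0$ and $f_i'(x)=x$ in the interior of $J_i$. By monotonicity, for $y\in I$ the set $\partial g_i(y)$ consists only of the point of $J_i$ nearest to $y$.

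It follows that $G'(y)-y$ is defined and nonincreasing on $I$. It vanishes at the finite endpoints of $I$. If $I$ is unbounded in one direction, then so is each $J_i$, and $G'(y)-y$ vanishes far enough in that direction. Hence $G'(y)=y$ on $I$.

We conclude that $G'(y)=y$ almost everywhere on $\mathbb R$, so $\Theta$ is constant. By (2) and (12), $\gamma$ is concentrated on the minimizers of $\Phi$. By (3), it minimizes $F^\alpha$. ∎

### A.4. Proof of Proposition 3

Identify $\mathbb R^4$ with $\mathbb C^2$. Let $R_s(z_1,z_2)=(e^{\mathrm is}z_1,e^{2\mathrm is}z_2)$, with skew-symmetric generator $J$, and let $\Gamma(s)=R_s(1,1)$. Then

$$|\Gamma'|^2=5,\qquad\Gamma(s)\cdot\Gamma(s')=\cos(s-s')+\cos2(s-s').$$

The distance between two points of this curve has a local minimum at $s-s'=\pi$. We show that pairs of particles stay there.

Fix a small $r\le\frac18$. Let $\mu$ be the law of $\Gamma(s)+\xi$, with $s$ uniform on $\mathbb R/2\pi\mathbb Z$ and $\xi$ independent of $s$. In case (a), $\xi$ is uniform on the ball of radius $r$. In case (b), $\xi\sim\mathcal N(0,\varsigma^2I)$. The laws of $s$ and $\xi$ have Poincaré constants at most one, so $C_P\le6$ by tensorization.

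*(Step 1. A conservation law.)* The minimizer of (5) and the optimal maps are unique. By induction, $\gamma^m$ and the law of $(Z_i^m,X_i^{m+1})$ are therefore invariant under the diagonal action of $R_s$.

Let $(z,x)$ belong to the support of the latter law, and let $\tau=\pm2\pi/k$ for an integer $k$. Cyclical monotonicity, applied to the $k$ points $(R_{j\tau}z,R_{j\tau}x)$, gives $z\cdot R_\tau x\le z\cdot x$. Letting $k\to\infty$ with both signs yields

$$JZ_i^m\cdot X_i^{m+1}=0\quad\text{almost surely}.\tag{13}$$

*(Step 2. The relative phase.)* Let $N_r$ be the closed $r$-neighborhood of the curve. On it, let $\omega(x)$ be the parameter of the nearest point of the curve. This function is smooth, and $\nabla\omega(x)=Jx/5$ on the curve. For $x,x'\in N_r$, we thus have, modulo $2\pi$,

$$\omega(x')=\omega(x)+\tfrac15Jx\cdot x'+O\big(r|x'-x|+|x'-x|^2\big).$$

Here and below, all constants are absolute. Put

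$$v_m=\omega(X_1^m)-\omega(X_2^m)-\pi,\qquad D_m=\|X^{m+1}-X^m\|,\qquad\kappa=r+h,$$

with $v_m$ represented in $(-\pi,\pi]$.

Suppose both particles lie in $N_r$ at times $m$ and $m+1$. Since $Z_1^m=X_1^m+\frac h2(X_2^m-X_1^m)$, identity (13) gives

$$JX_1^m\cdot X_1^{m+1}=\tfrac h2\,JX_1^m\cdot X_2^m+O(hD_m),$$

and the same holds with the indices exchanged. Using $D_m\le h+D_m^2/h$, we obtain, modulo $2\pi$,

$$v_{m+1}=v_m-\tfrac h5\big(2\sin2v_m-\sin v_m\big)+O\big(\kappa(h+D_m^2/h)\big).$$

For $0<|v|\le\frac12$, the ratio $(2\sin2v-\sin v)/v$ lies in $[2,3]$. Hence $|v_m|\le\frac12$ implies

$$|v_{m+1}|\le\big(1-\tfrac{2h}5\big)|v_m|+C\kappa\big(h+D_m^2/h\big).$$

Let $\mathcal A=\sum_mD_m^2/h$, and consider the event

$$|v_0|\le\tfrac14,\qquad C\kappa\big(\tfrac52+\mathcal A\big)\le\tfrac14.\tag{14}$$

On this event, induction gives $|v_m|\le\frac12$ for as long as both particles stay in $N_r$.

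*(Step 3. Conclusion.)* The penalization vanishes at $\gamma^0$. By (8), $\mathbb E\mathcal A$ is therefore bounded independently of $\alpha$ and of $h\le\frac12$. Given that both particles start in $N_r$, the phase $v_0$ is uniform. By Markov's inequality, the event (14) has probability at least

$$\frac{\mu(N_r)^2}{4\pi}-O(\kappa).$$

Fix $r$ and $h_0$ so small that this exceeds $\frac1{15}$ in case (a), and also in case (b) for small $\varsigma$.

If both particles lie in $N_r$ and $|v_m|\le\frac12$, the first complex coordinate of $T(X^m)$ has modulus at most $|\sin(v_m/2)|+r\le\frac38$. On $N_r$, this modulus is at least $\frac78$. So $T(X^m)$ is at distance at least $\frac12$ from $N_r$.

In case (a), $\gamma_i^m\ll\mu$, so the particles never leave $N_r$. Hence $W_2^2(T_\#\gamma^m,\mu)\ge\frac1{60}$ for all $m$.

In case (b), we have $\mu(N_r^c)\le4e^{-r^2/(4\varsigma^2)}$. For $\alpha\ge1$, inequality (8) bounds $\chi^2_\mu(\gamma_i^m)$ by an absolute constant. The Cauchy–Schwarz inequality then gives

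$$\gamma_i^m(N_r^c)\le Ce^{-r^2/(8\varsigma^2)}.$$

Take $c_0=r^2/16$. By a union bound, the probability that a particle leaves $N_r$ by time $e^{c_0/\varsigma^2}$ tends to zero with $\varsigma$. Up to that time,

$$W_2^2(T_\#\gamma^m,\mu)\ge\tfrac14\big(\tfrac1{15}-o(1)\big)\ge\tfrac1{100}.\qquad∎$$
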